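# Stabilization from Fixed Output Thresholds under a Time-Varying Gain: Order-Sharp Bounds for Relative Degree Three and Higher

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study systems of relative degree $r\ge3$ whose high-frequency gain varies arbitrarily in $[1,B]$ and whose output is observed through $N$ fixed thresholds. If $N\le c_rB$, no deterministic causal controller keeps all solutions of the integrator chain bounded, wherever the thresholds are placed and even if crossing times are known exactly. Conversely, $C_rB$ thresholds, exact crossing times and a ternary input give semi-global practical stabilization of minimum-phase systems that satisfy a growth condition. For fixed $r$, the least number of thresholds is therefore of order $B$.

## 1 Introduction

Much of the theory of control with limited information asks how coarse a sensor can be [3, 10]. The simplest coarse sensor compares one signal with finitely many fixed thresholds. This paper asks how many thresholds are needed when that signal is the plant output and the control gain is uncertain.

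Building on [14], De Persis [2] stabilizes uncertain minimum-phase systems by quantizing a combination $\zeta$ of the output and its first $r-1$ derivatives. His ternary controller uses four thresholds, whatever the ratio $B$ between the bounds on the gain. His logarithmic quantizer may have any density and needs $O(\log B)$ levels. He remarks that for $r=1$ the signal $\zeta$ is the output itself. For higher relative degree, his schemes process exact measurements before quantizing them. It is natural to ask whether similar economy is possible without this processing.

Designs that quantize the output directly give sufficient conditions, based on input-to-state stability [4, 9] or sector bounds [8]. With an exact output, the perturbed integrator chain can be stabilized for all $r$ and $B$ [7]. The closest necessary condition we know is due to Okano and Ishii [11]. They treat discrete-time plants with a time-varying input coefficient and a rescaled quantizer. Their bound is tight for unstable scalar plants, and for higher order they give a sufficient condition. Such data-rate arguments do not apply here, because a crossing time is a real number and can carry unlimited information [5, 6].

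In this paper we show that, for $r\ge3$ and a time-varying gain, the least number of fixed output thresholds is of order $B$. In particular, no number of thresholds works for all gain ratios. The lower bound holds for a pure integrator chain and allows the controller unlimited memory and amplitude. The upper bound uses a ternary input and covers minimum-phase systems under a growth condition. To our knowledge both bounds are new.

The order $B$ has a simple explanation. One action through an uncertain gain can be guaranteed to shrink an error only by the factor $(B-1)/(B+1)$, as in the theory of control capacity [12]. Reversing the sign of $y^{(r-1)}$ without overshoot should thus take about $B$ observations, while Rolle's theorem allows at most $(r-1)N$ crossings before the sign changes. This is not a proof, since the *absence* of a crossing is also informative, especially near a tangency with a threshold. Most of our work goes into showing that the gain can deny the controller this information.

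Section 2 states the problem. The lower bound is proved in Section 3 and the upper bound in Section 4. Section 5 draws consequences for the quantizers of [2].

## 2 Preliminaries

Let $r\ge3$, $n=r-1$ and $\xi=(y,\dot y,\dots,y^{(n)})$. We consider

$$\dot z=f(z,y,\mu),\qquad y^{(r)}=q(z,\xi,\mu)+b(z,\xi,\mu)u, \tag{1}$$

where $y$ and $u$ are scalar and $z$ may be absent. The maps $f,q,b$ are locally Lipschitz, and $\mu$ is an unknown measurable function of time with values in a compact set. Solutions are in the sense of Carathéodory, and vectors carry the maximum norm. We assume:

- **(A1)** Some proper, positive definite $C^1$ function $V$ satisfies $\frac{\partial V}{\partial z}f(z,0,\mu)<0$ for all $z\ne0$ and all $\mu$.
- **(A2)** $1\le b\le B$.
- **(A3)** $|q|\le\varrho(z,y)\big(1+\sum_{j=1}^n|y^{(j)}|^{n/j}\big)$ for some continuous $\varrho$.

Assumption (A3) and the global upper bound on $b$ are not required in [2]. The simplest system in the class is the chain

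$$y^{(r)}=b(t)u,\qquad b(t)\in[1,B]. \tag{2}$$

A sensor is a set $\Theta\subset\mathbb R$ of $N\ge1$ thresholds. It reports $\Psi(y)=(\operatorname{sgn}(y-\theta))_{\theta\in\Theta}$ at all times, with $\operatorname{sgn}0=0$. A *contact* is a time at which $y\in\Theta$.

*Definition.* A *controller* is a map $\mathcal K:C[0,\infty)\to L^1_{\rm loc}[0,\infty)$ such that $\Psi(y)=\Psi(\tilde y)$ on $[0,t)$ implies $\mathcal Ky=\mathcal K\tilde y$ almost everywhere on $[0,t]$. A closed-loop solution is a solution of (1) with $u=\mathcal Ky$. By causality, this also makes sense on bounded time intervals. ◁

The definition allows clocks, hysteresis and arbitrary memory.

*Definition.* A system is *semi-globally practically stabilizable with $N$ thresholds* if for all $R,\varepsilon>0$ there are a sensor with at most $N$ thresholds, a controller and a time $T$ with the following property. For every $\mu(\cdot)$ and every initial state with $|(z,\xi)|\le R$, closed-loop solutions exist, extend to $[0,\infty)$, and satisfy $|(z,\xi)|\le\varepsilon$ for $t\ge T$. ◁

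## 3 A lower bound on the number of thresholds

**Proposition 1.** *For each $r\ge3$ there is $c_r>0$ with the following property. Let $1\le N\le c_rB$. For every sensor with $N$ thresholds, every controller and every initial state with $y^{(r-2)}y^{(r-1)}>0$, there is a measurable gain for which (2) has an unbounded closed-loop solution on an interval $[0,T_*)$, $T_*\le\infty$.*

Throughout this section $c_r$ is as small as needed, depending only on $r$. This makes both $N/B$ and $1/B$ small. "Solution" means a closed-loop solution of (2) together with its gain. Write

$$w=y^{(n-2)},\qquad v=y^{(n-1)},\qquad a=y^{(n)},\qquad x=w-\frac{v^2}{2a}.$$

With zero input, $w$ is a parabola and $x$ is the value at its vertex. We have

$$\dot x=\frac{v^2}{2a^2}\,bu,\qquad \frac{d}{dt}\frac1a=-\frac{bu}{a^2}. \tag{3}$$

The set of *marks* is $M=\Theta$ if $r=3$, and $M=\{0\}$ if $r\ge4$.

Our default gain is $b=2$. The *effort* on a set of times $S$ is
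$$E(S)=\int_{S\cap\{b=2\}}|u|\,dt .$$

A solution can be continued with $b=2$ for as long as $a\ne0$. Indeed, if $a(t)\neq0$, Taylor's formula determines the component of $\mathbb R\setminus\Theta$ in which $y$ lies just after $t$. Causality then determines $u$ up to the next contact. By Rolle's theorem, an interval on which $a\ne0$ contains at most $n$ contacts with each threshold, so contacts do not accumulate.

The first lemma says that enough effort in a short interval lets the gain be raised without the sensor noticing.

**Lemma 1.** *Let $g>0$. Let $I$ be a compact interval in the domain of a solution, of length at most $2gB^{-1/2}$ and without interior contacts. Suppose that either $|v|\ge g$ on $I$ or $\operatorname{dist}(w,M)\ge g^2$ on $I$. Let $0<p\le40/B$ and $E(I)\ge5np$.*

*Then there are $t^*\in I$, $\sigma\in\{-1,1\}$ and solutions $y_\alpha$, $0\le\alpha\le Bp/4$, which end at $t^*$ and agree with the given solution before $I$. Their final states are continuous in $\alpha$, and*

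$$|a_\alpha-a|\le\alpha+p\ \text{ up to }t^*,\qquad |a_\alpha(t^*)-a(t^*)-\sigma\alpha|\le p. \tag{4}$$

*Proof.* Let $J\subset I$ be a compact interval with $E(J)=p$. For one sign $\sigma$, the set $J^\sigma=\{t\in J: b=2,\ \sigma u>0\}$ has effort at least $p/2$. Keep the function $u$ and raise the gain on $J^\sigma$ by $\alpha/E(J^\sigma)\le B/2$. We call this a *push* on $J$. It changes $a$ by at most $\alpha\le10$, and by exactly $\sigma\alpha$ at $t^*=\max J$. It changes $y(t)$, $t\in J$, by at most $\alpha(t-\min J)^n/n!$.

In the interior of $I$, the output lies in one component $(\theta_-,\theta_+)$ of $\mathbb R\setminus\Theta$. If the changed output stays there until $t^*$, the controller produces the same $u$ and we have a solution. It remains to arrange this.

If $n=2$ and $\operatorname{dist}(w,M)\ge g^2$, any $J$ works, because $y=w$ changes by at most $20g^2/B$.

In the other cases, $|y^{(k)}|\ge g^{n-k}$ on $I$ for some $1\le k\le n-1$. Then $\dot y$ has at most $k-1$ zeros in $I$, so $y$ is monotone on a subinterval $[s_0,s_*]$ of effort at least $5p$. Suppose that it decreases; the other case is symmetric.

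For $s<t$ in this subinterval, consider the $k$-th finite difference of $y$ with step $(t-s)/k$. Its modulus is at least $g^{n-k}((t-s)/k)^k$ and at most $2^k(y(s)-y(t))$. Since $g\ge(t-s)\sqrt B/2$,

$$y(s)-y(t)\ge H(t-s)^n,\qquad H=\frac{\sqrt B}{2(2n)^n}. \tag{5}$$

In particular $\theta_+-y(t)\ge H(t-s_0)^n$. Hence a change of $a$ that starts at or after $s_0$ and has size at most $11$ cannot bring $y$ to $\theta_+$.

Choose $s_0<s_1<\dots<s_5\le s_*$ so that each $J_i=[s_{i-1},s_i]$ has effort $p$, and put $\ell_i=s_*-s_i$. By (5), $y-\theta_-\ge H\ell_i^n$ on $J_i$. If $H\ell_i^n>10\ell_{i-1}^n$ for some $i$, the push on $J_i$ works.

Otherwise $\ell_4^n\le(10/H)^3\ell_1^n$. Since $H^3$ is of order $B^{3/2}$, this gives $B\ell_4^n<(\ell_1-\ell_4)^n$. First replace the gain on $J_1\cap\{b=2\}$ by $2+\operatorname{sgn}u$. This changes $a$ by at most $p$, never lowers $y$, and raises $y$ on $J_5$ by at least $p(\ell_1-\ell_4)^n/n!$. Then push on $J_5$. The push lowers $y$ by at most $Bp\,\ell_4^n/n!$, which is smaller. So $\theta_-$ is not reached. ∎

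Integrating (4) gives $|v_\alpha-v|\le(\alpha+p)|I|\le g/2$ and $|w_\alpha-w|\le(\alpha+p)|I|^2\le g^2$. At times when $|v|\le2g$ and $|a|,|a_\alpha|\ge1/2$, it follows that

$$x_\alpha-x=\frac{v^2}{2}\Big(\frac1a-\frac1{a_\alpha}\Big)+O\big((\alpha+p)g^2B^{-1/2}\big). \tag{6}$$

Lemma 1 is of no use when $(w,v)$ passes through a point of $M\times\{0\}$. We therefore keep $x$ away from the marks, using nested scales in the spirit of Schmidt's game [13].

Let $2^{m-1}\le\#M<2^m$ and number the marks $1,2,\dots$ in increasing order. A mark has *rank* $j\in\{1,\dots,m\}$ if its number is an odd multiple of $2^{m-j}$. Then $2^m\le2N\le B$, and:

**(P)** An interval with no mark of rank less than $j$ contains at most one mark of rank $j$, and at most $4N2^{-j}$ marks in all.

Let $M_j$ be the set of marks of rank $j$, and put
$$D_j=\operatorname{dist}(x,M_j),\qquad d_j=B^{-2j},\qquad \nu=d_m .$$

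*Definition.* Let $\tau>0$. A state with $a\ne0$ is *$\tau$-regular* if either

- (a) $v=a\tau$, or
- (b) $|v|\le|a|\tau$ and $D_j\ge5d_j|a|\tau^2$ for all $j$. ◁

**Lemma 2.** *A solution that ends in a $\tau$-regular state with $|a|=A$ can be continued to a $\tau'$-regular state with $|a|=A'$, where*

$$\text{either}\quad A'\ge2A,\ \ \tau'\ge\nu\tau,\qquad\text{or}\quad A'\ge A/2,\ \ \tau'\ge4\tau/\nu. \tag{7}$$

*Proof.* Shift time, and rescale $t$, $y$, $u$ and the thresholds, so that the continuation starts at time $0$ with $a=1$ and $\tau=1$. The marks keep their ranks, and (P) is preserved. Put

$$\Gamma=300,\qquad \kappa_j=10^{-6}\,2^{-j/4},\qquad v_j=(d_j/\kappa_j)^{1/2}\quad(1\le j\le m),\qquad v_0=1.$$

Let $U_j$ be the closed $\Gamma d_j$-neighborhood of $M_j$. Let $W_j=U_j\cup\dots\cup U_m$, with $W_{m+1}=\emptyset$, and let $\phi_j(x)=\int_0^x1_{W_j}$. For large $B$,

$$\nu\le v_m,\qquad 2v_j\le v_{j-1},\qquad 4v_j^2<d_{j-1},\qquad \operatorname{meas}W_{j+1}\le d_j/2. \tag{8}$$

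A *run* is a continuation on an interval $[0,t]$ such that:

- **(R1)** $1/2\le a\le2$ and $v\le8/\nu$.
- **(R2)** For each $j$, $D_j\ge d_j$ whenever $-v_j\le v\le\nu$.
- **(R3)** $b=2$, except at times when $v\le-v_j$ and $x\in U_j$ for some $j$.

Along a run, $v$ increases within $[-1,8/\nu]$. Cut this range at the points $\pm\nu(1+B^{-1/2})^i$, $i\ge0$, and cut $[-\nu,\nu]$ into $\lceil2\sqrt B\rceil$ equal parts. Since $\log(1/\nu)=O(\log^2B)$, there are at most $B^{2/3}$ segments. For each segment put $g=\max(\nu,\min|v|)$. The segment has length at most $gB^{-1/2}$, and $|v|\le2g$ on it.

A *piece* of a run is a compact time interval without interior contacts on which $v$ stays in one segment. Its length is at most $2gB^{-1/2}$. When $|v|\le\nu$, (R2) gives $\operatorname{dist}(w,M)\ge\nu-\nu^2\ge3\nu^2$. On the segments outside $(-\nu,\nu)$ we have $|v|\ge g$. Hence Lemma 1 applies to every piece with enough effort.

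*Step 1: a piece with large effort gives the first alternative.* Suppose that a piece of some run has effort at least $200n/B$. Apply Lemma 1 with $p=40/B$ and $5\le\alpha\le10$. At $t^*$ we have $2\le|a_\alpha|\le13$ and $|v_\alpha|\le3g$. The final state is therefore $2g$-regular provided that

$$\operatorname{dist}(x_\alpha(t^*),M)\ge260\,d_1g^2. \tag{9}$$

If the segment lies in $[-\nu,\nu]$, then $g=\nu$ and $|x_\alpha-w|\le2\nu^2$ at $t^*$, so (9) holds. Otherwise $|v|\ge g$, and $1/a_\alpha(t^*)$ varies by at least $1/40$ as $\alpha$ varies. By (6), $x_\alpha(t^*)$ sweeps an interval of length at least $g^2/100$. The values excluded by (9) have measure at most $520Nd_1g^2$, which is smaller. So some $\alpha$ gives the first alternative in (7).

We may now assume that every piece of every run has effort less than $200n/B$. A time interval $S$ of a run that contains $k$ contacts splits into at most $k+B^{2/3}$ pieces, so

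$$E(S)\le200n\,(k+B^{2/3})/B. \tag{10}$$

A whole run splits into at most $\beta B$ pieces and has effort at most $200n\beta$, where $\beta=(nN+B^{2/3})/B$. This number is as small as we wish.

*Step 2: on every run, $|1/a-1|\le1/10$.* Let $S_j$ be the time interval on which $-v_{j-1}\le v\le-v_j$. By (R2), during $S_j$ the point $x$ stays at distance at least $d_{j-1}>\Gamma d_j$ from all marks of rank less than $j$. By (P), it comes within $\Gamma d_j$ of at most one mark of rank $j$. With (8), the oscillation of $\phi_j(x)$ on $S_j$ is at most $3\Gamma d_j$.

By (3), the times in $S_j$ at which $x\in W_j$ contribute
$$-\int_{S_j}\frac{2}{v^2}\,\frac{d}{dt}\phi_j(x)\,dt$$
to the change of $1/a$. The weight $2/v^2$ is positive, increasing and at most $2/v_j^2$. By the second mean value theorem, the integral has modulus at most $6\Gamma d_j/v_j^2=6\Gamma\kappa_j$.

At almost all remaining times, (R3) gives $b=2$, so the derivative of $1/a$ has modulus at most $8|u|$. Thus
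$$|1/a-1|\le6\Gamma\sum_j\kappa_j+1600n\beta\le1/10$$
at the end of the run. Every initial part of a run is a run, so the bound holds throughout.

*Step 3: construction of a long run.* It suffices to find a run that reaches $v=8/\nu$. Its final state is regular of type (a) and gives the second alternative. By Step 2, a run that has reached $v\ge\nu$ can be continued to that value with $b=2$. We may therefore assume that the initial state is of type (b) with $v(0)<\nu$, and we only need to reach $v=\nu$.

We maintain a run on $[0,t]$ with $v(t)\le\nu$, together with times $0\le t_1\le\dots\le t_m\le t$, such that for each $j$:

- **(C1)** $t_j=0$ or $v(t_j)\le-v_j$.
- **(C2)** $D_j(t_j)\ge5d_j$.
- **(C3)** Almost everywhere on $[t_j,t]$, $b=2$ unless $x\in W_{j+1}$.

Initially all these times are zero. Call rank $j$ *alarmed* if $D_j\le2d_j$ somewhere on $[t_j,t]$. If no rank is alarmed, continue with $b=2$ until some rank is alarmed or $v=\nu$. By Step 2 and (C1), this is still a run. If $v=\nu$, we are done.

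When some rank is alarmed, take the smallest one, $j$, perform the repair of Step 4, and repeat. A repair revises the gain at earlier times. This is legitimate because the controller is fixed and only the final choice of gain will be used.

*Step 4: the repair.* Write $x=\phi_{j+1}(x)+(x-\phi_{j+1}(x))$. From (3), (8) and (C3) we get

$$|x(s')-x(s)|\le\frac{d_j}2+4\int_s^{s'}v^2\,dE\qquad(t_j\le s\le s'\le t). \tag{11}$$

Let $s_2$ and $s_3$ be the first times after $t_j$ at which $D_j$ equals $2d_j$ and $3d_j$, respectively. Let $s_4$ be the last time before $s_3$ at which $D_j=4d_j$. Then $t_j<s_4<s_3<s_2$.

We claim that $v(s_3)<-2v_j$. Otherwise $v^2\le4v_j^2$ on $[s_3,s_2]$, and this interval contains at most $4nN2^{-j}$ contacts. The count is clear for $j=1$. If $j\ge2$, then $r=3$ and $|y-x|\le4v_j^2<d_{j-1}$. By (R2) and (8), $y$ meets no mark of rank less than $j$, and the count follows from (P). Now (10) and $2^j\le B$ give
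$$E([s_3,s_2])\le200n\big(4nc_r2^{-j}+B^{-1/3}\big)<\kappa_j/32 .$$
By (11), $x$ moves by less than $d_j$ between $s_3$ and $s_2$. This contradiction proves the claim.

By (11) again, $\int_{s_4}^{s_3}v^2\,dE\ge d_j/8$. So some piece $I\subset[s_4,s_3]$ satisfies $E(I)\ge d_j/(32\beta Bg^2)$. By the claim, $v_j<g\le|v|$ on $I$. Since $\beta$ is small, Lemma 1 applies with
$$p=\frac{400\,d_j}{Bg^2},\qquad 0\le\alpha\le\frac{100\,d_j}{g^2}\le10^{-4}.$$
On the changed part of the solution, Step 2, (4) and (6) give

$$0.89\le a_\alpha\le1.13,\qquad v_\alpha<-v_j,\qquad |x_\alpha-x|\le290\,d_j. \tag{12}$$

They also show that $x_\alpha(t^*)$ sweeps an interval of length at least $20d_j$.

No smaller rank is alarmed, so by (P) at most one mark of rank $j$ lies within $\Gamma d_j$ of $x(t^*)$. Consider the points of the swept interval that are closer than $5d_i$ to $M_i$ for some $i\ge j$. They have measure at most $10d_j+10Nd_{j+1}<20d_j$. Choose $\alpha$ so that $x_\alpha(t^*)$ is not among them. Replace the run by $y_\alpha$ and set $t_j=\dots=t_m=t=t^*$.

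We check that all conditions are preserved.

- (R1) follows from (12).
- On the changed part, $x_\alpha\in U_j$, because the old run has $D_j\le4d_j$ on $I$. With (12), this gives (R3), and also (C3) for ranks $i<j$.
- For $i\ge j$, (R2) is vacuous because $v_\alpha<-v_j$. Conditions (C1)–(C3) hold by construction.
- For $i<j$, (C1) and (C2) are unaffected. Rank $i$ was not alarmed, so now $D_i\ge2d_i-290d_j\ge d_i$ on $[t_i,t^*]$. With (C1), this gives (R2).

*Step 5: there are finitely many repairs.* A repair of rank $j$ retains the part of the run between the old $t_j$ and $s_4$. By (11) and $v^2\le1$, that part has effort at least $d_j/8$. So the repair increases $E([0,t_j])$ by at least $d_j/8$, and it leaves $E([0,t_i])$ unchanged for $i<j$.

If there were infinitely many repairs, let $j$ be the smallest rank repaired infinitely often. Then $E([0,t_j])$ would tend to infinity, contrary to (10). Hence the procedure reaches $v=\nu$. ∎

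*Proof of Proposition 1.* The initial state is regular of type (a). Apply Lemma 2 repeatedly. Each application leaves the previous ones intact, so we obtain one solution with one measurable gain.

Put $\Lambda=\log_2(2/\nu)\ge1$. In both cases of (7), the quantity $A^\Lambda\tau$ at least doubles. At a regular state, either $A\tau=|v|$ or
$$5d_1(A\tau)^2\le A|x-\theta|\le A|w-\theta|+v^2/2,$$
where $\theta$ is the mark of rank one. Thus $A^\Lambda\tau=A^{\Lambda-1}(A\tau)$ is bounded on bounded sets of states, and the solution is unbounded. ∎

*Remark.* The initial state may be arbitrarily small and known to the controller, so even local stabilization fails. If the input is bounded, then $T_*=\infty$. The proof uses the time variation of the gain and makes no claim about constant unknown gains. ◁

## 4 A ternary controller with $O(B)$ thresholds

The controller keeps the output in a small oscillation, so that contacts never stop. It recovers the state from contact times, an idea that goes back to [1, 6]. A *pulse* of area $J$ is the input $k\operatorname{sgn}J$ applied for a time $|J|/k$. Put $\xi_*=(0,-1,0,\dots,0)$.

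**Lemma 3.** *There are $\eta\in(0,1)$ and integers $K,C\ge1$, depending only on $r$, with the following property. Let $G=\lceil CB\rceil$, and use the thresholds $\Theta_0=\{i/G: i\in\mathbb Z,\ |i|\le KG\}$. Consider $y^{(r)}=q(t)+b(t)u$ on $[0,1]$, where $b\in[1,B]$, and $|q|\le1$ for as long as $|\xi|\le K$.*

*For $\lambda\in\{1/2,1\}$ and every $k\ge k_0(r,B)$, there is a controller with values in $\{0,\pm k\}$ and finitely many switchings such that $|\xi(0)-\xi_*|\le\eta$ implies*
$$|\xi|<K\ \text{ on }[0,1],\qquad |\xi(1)-\lambda\xi_*|\le2^{-n}\eta .$$

*Proof.* For each of the two values of $\lambda$, fix a smooth $\varphi$ that equals $-t$ near $0$, equals $\lambda(1-t)$ near $1$, and has only nondegenerate critical points. Choose $\gamma\in(0,1)$ and $K$ so that, in both cases, $\max(|\dot\varphi|,|\ddot\varphi|)\ge3\gamma$ and $|\varphi^{(j)}|\le K-2$ for $j\le n$. Define
$$e=\xi-(\varphi,\dots,\varphi^{(n)}),\qquad \zeta=\Big(\frac d{dt}+\omega\Big)^n(y-\varphi).$$
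By variation of constants, there is $P\ge1$, polynomial in $\omega\ge1$, such that $|\zeta|\le P|e|$ and

$$|e(t)|\le P\exp(-\omega t)\,|e(0)|+P\Big(|\zeta(t)|+\int_0^t|\zeta|\Big),\qquad 0\le t\le1. \tag{13}$$

Fix $\omega$ with $P\exp(-\omega)\le2^{-n-1}$, and put $\eta=\gamma/(4P^2)$.

The controller repeats the following *cycle* until time $1$.

1. Apply $u=0$ until $y$ has touched $r$ distinct thresholds.
2. Interpolate these $r$ observations by a polynomial $\hat y$ of degree at most $n$. Compute the current value $\hat\zeta$ of $\zeta$, with $\hat y$ in place of $y$.
3. Apply a pulse of area $-\hat\zeta/B$.

Each complete cycle requires $y$ to move by at least $1/G$, so there are finitely many cycles.

We work on the maximal initial interval on which $|e|\le\gamma$. There, $|\dot\zeta-bu|\le D$ for a constant $D$ depending only on $r$. Suppose that a wait lasts a time $\ell$. By Rolle's theorem, each derivative of $y-\hat y$ of order at most $n$ vanishes somewhere during the wait. Since $|q|\le1$, all these derivatives are bounded by $\ell$. Hence $|\hat\zeta-\zeta|\le P\ell$ when the pulse begins.

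The pulse subtracts from $\zeta$ a multiple of $\hat\zeta$, with a coefficient that grows from $0$ to a value in $[1/B,1]$. Put $D'=D+P$. For $t$ in a cycle $[s,s']$ we obtain

$$|\zeta(t)|\le|\zeta(s)|+D'(t-s),\qquad |\zeta(s')|\le\Big(1-\frac1B\Big)|\zeta(s)|+D'(s'-s). \tag{14}$$

Let $\Delta>0$ be small, depending only on $r$. Since $n\ge2$ and $|e|\le\gamma$, on any interval of length $\Delta$ either $|\dot y|\ge\gamma$ throughout or $|\ddot y|\ge\gamma$ throughout. So the oscillation of $y$ on that interval is at least $\gamma\Delta^2/8$.

During one wait, the oscillation of $y$ is at most $(r+1)/G$. During one pulse it is at most $2KP/k$, which is at most $1/G$ if $k\ge k_0:=2KPG$. Choose $C\ge24(r+2)/(\gamma\Delta^2)$. Then every interval of length $\Delta$ overlaps at least $3B$ cycles, and so contains at least $B$ complete ones. Since $(1-1/B)^B\le1/2$, iterating (14) gives
$$|\zeta(t)|\le2^{-\lfloor t/\Delta\rfloor}P\eta+D'\int_0^t2^{-\lfloor(t-s)/\Delta\rfloor}\,ds\le2^{-\lfloor t/\Delta\rfloor}P\eta+2D'\Delta .$$

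By (13), $|e(t)|\le\gamma/2+O(\Delta)<\gamma$. The maximal interval is therefore all of $[0,1]$. Also, $|e(1)|\le2^{-n-1}\eta+O(\Delta)\le2^{-n}\eta$. The implied constants depend only on $r$, so $\Delta$ and $C$ do too. ∎

**Proposition 2.** *For each $r\ge3$ there is $C_r$ such that every system (1) satisfying (A1)–(A3) is semi-globally practically stabilizable with at most $C_rB$ thresholds. The input takes three values and switches finitely often in bounded time.*

*Proof.* Let $R>0$ and $0<\varepsilon\le1$. Take a sublevel set $Z$ of $V$ containing $\{|z|\le R+1\}$, and another, of positive level, contained in $\{|z|\le\varepsilon\}$. By (A1) and compactness, there is $\varepsilon'\in(0,\varepsilon]$ such that $\dot V$ is negative and bounded away from zero between these sets whenever $|y|\le\varepsilon'$. As long as $|y|\le\varepsilon'$, a solution with $z\in Z$ therefore stays in $Z$, and it satisfies $|z|\le\varepsilon$ after a uniform time.

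Put $\theta_i=i\varepsilon'/(2n)$ for $1\le i\le n$, and use the thresholds
$$\Theta=\bigcup_{i=1}^n(\theta_i+Y\Theta_0).$$
There are at most $n(2KG+1)\le C_rB$ of them. We choose, in this order, a small time unit $h\le1$, a small $Y>0$, and a large amplitude $k$.

*Stage 1: a sweep through the thresholds.* Measure time in units of $h$. Then $y^{(j)}$, $q$ and $u$ become $h^jy^{(j)}$, $h^rq$ and $h^ru$, and still $|\xi(0)|\le R$. Assume for the moment that the rescaled drift is bounded by $1$.

Apply a pulse of area $J_1$ at time $0$ and a pulse of area $-J_2$ at time $1$. For ideal impulses, a large $J_1$ gives $y(1)\ge2$ for all admissible gains, drifts and initial states. A large $J_2$ then gives $y^{(n)}\le-1$ on $(1,2]$ and $y(2)\le-2$. Once it is over, a pulse has the same effect on $y^{(n)}$ as an impulse with the same $\int bu$. The difference in $y$ tends to zero uniformly as $k\to\infty$.

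For large $k$, the output thus goes from above $1$ at the end of the second pulse to below $-1$ at time $2$, with $y^{(n)}\le-1$. Moreover $|\xi|<L$ on $[0,2]$. The constants $J_1$, $J_2$ and $L\ge1$ depend only on $r$, $R$ and $B$.

Let $\bar\varrho$ be the maximum of $\varrho$ on $Z\times[-L,L]$. While $|z|\le R+1$ and $|\xi|\le L$, (A3) bounds the rescaled drift by $\bar\varrho h(1+nL^n)$. Choose $h$ so that this is at most $1$ and so that $z$ moves by less than $1$ during the stage. Then neither bound can be reached, and the assumption on the drift is justified.

Let $s_i$ be the first time after the second pulse at which $y=\theta_i$. These times are at least $\varepsilon'/(2nL)$ apart, and $\dot y(s_i)\le0$. The divided difference of $\dot y$ at these $n$ times has modulus at least $1/(n-1)!$. So for some $i$,

$$\dot y(s_i)\le-2v_*,\qquad v_*:=\frac1{2\,n!}\Big(\frac{\varepsilon'}{2nL}\Big)^{n-1}. \tag{15}$$

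Let $s_i-\tau_i$ be the last time before $s_i$ at which $y=\theta_i+Y$. The controller ends Stage 1 at the earliest $s_i$ for which $\tau_i\le Y/v_*$. (For signals on which this never happens, it keeps $u=0$.)

Take $Y\le\eta v_*^2/L$. For an index satisfying (15), the bound $|\ddot y|\le L$ gives $\dot y\le-v_*$ on $[s_i-v_*/L,s_i]$. That index passes the test, so Stage 1 does end.

At the index selected, $Y/L\le\tau_i\le Y/v_*$, and $\dot y=-Y/\tau_i$ somewhere in $[s_i-\tau_i,s_i]$. Pass to the output $(y-\theta_i)/Y$ and the time unit $\tau_i$. In these coordinates the state at $s_i$ is within $L\tau_i^2/Y\le\eta$ of $\xi_*$.

*Stage 2: an oscillation that slows down.* Return to the original time. Put $\tau=h\tau_i$ and $\tau_f=(KY/\varepsilon')^{1/n}$. Since $n\ge2$, for small $Y$ we have $\tau\le\tau_f\le1$ and $KY\le\varepsilon'/2$.

Apply Lemma 3 repeatedly to $(y-\theta_i)/Y$, with time unit $\tau$. Use $\lambda=1/2$ while $\tau<\tau_f$, and $\lambda=1$ afterwards. After each application, replace $\tau$ by $\tau/\lambda$. This maps $\lambda\xi_*$ to $\xi_*$ and multiplies errors by at most $2^n$, so the initial condition of the lemma is restored.

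Throughout, $hY/L\le\tau\le2\tau_f$. The rescaled amplitude $k\tau^r/Y$ therefore exceeds $k_0$ for large $k$. While the rescaled state is bounded by $K$, we have $|y|\le\varepsilon'$, $z\in Z$, and $|y^{(j)}|\le KY\tau^{-j}$ for $1\le j\le n$. By (A3), the rescaled drift satisfies
$$\frac{\tau^r|q|}{Y}\le\bar\varrho\Big(\frac{\tau^r}{Y}+nK\tau\Big)\le\bar\varrho K\Big(\frac{2^r}{\varepsilon'}+2n\Big)\tau_f .$$
This is at most $1$ for small $Y$, so all hypotheses of Lemma 3 hold.

After a time at most $2\tau_f$ we have $\tau\ge\tau_f$, and from then on $|\xi|\le\varepsilon'$. The first paragraph of the proof gives the conclusion for $z$. ∎

*Remark.* The positions of the thresholds depend on $R$, $\varepsilon$ and the system, but their number depends only on $r$ and $B$. The design uses exact contact times and large pulses, and the output derivatives peak during the transient. No robustness to sensor noise is claimed. ◁

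Propositions 1 and 2 together give the main result.

**Corollary 1.** *Let $r\ge3$ and $B\ge1$. Let $N_r(B)$ be the least number of thresholds with which every system (1) satisfying (A1)–(A3) is semi-globally practically stabilizable. Then*
$$c_rB<N_r(B)\le C_rB .$$
*The same bounds hold for the chain (2) alone.*

## 5 Applications

### 5.1 Logarithmic quantization of the output

The Lyapunov inequalities in [2, Propositions 1 and 3] are pointwise in the uncertain parameter, so they also apply to the time-varying gain in (2). When the sensor sees $\zeta$, four thresholds suffice for every $B$. For fixed $\delta$, $R$ and $\varepsilon$, so does the logarithmic quantizer with density parameter $\delta$ and $2j+3$ levels, where $j=O(\log B)$. Placing that quantizer on the output increases the required number of levels exponentially.

**Corollary 2.** *Let $r\ge3$. Apply the logarithmic quantizer of [2], with or without hysteresis and saturated outside its range, to a multiple of the output of (2). Suppose that a controller fed by this quantizer keeps all solutions from a neighborhood of the origin bounded. Then $j+1>c_rB/8$, whatever the density and range.*

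*Proof.* The quantizer output is a causal function of comparisons of $y$ with at most $8(j+1)$ fixed thresholds. Apply Proposition 1. ∎

### 5.2 Sector-bounded actuators

In [2], quantization outside the deadzone is analyzed as a gain $1+\lambda(t)\delta$ with $|\lambda(t)|\le1$, and every $\delta<1$ is tolerated. Suppose that a chain of $r\ge3$ integrators must be stabilized against all such gains. After scaling $u$, this is (2) with $B=(1+\delta)/(1-\delta)$. By Corollary 1, every $\delta<1$ can still be tolerated with fixed output thresholds, and the number required is of order $(1-\delta)^{-1}$.

The lower bound also applies to any uncertainty model that contains (2). An example is the inclusion $y^{(r)}\in[-Q,Q]+[K_m,K_M]u$ used in higher-order sliding mode control [7], with $B=K_M/K_m$.

## 6 Conclusion

For relative degree at least three and an arbitrarily time-varying gain, the number of fixed output thresholds needed for stabilization is proportional to the gain ratio. Under (A1)–(A3), three control values attain this order. The ternary actuator of [2] can therefore be kept when the output is quantized directly, but its four-threshold sensor cannot.

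Relative degree two has not been treated here. We also leave open the dependence of the constants on $r$, and the number of thresholds needed when contacts are observed with noise.
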